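\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[centering,includeheadfoot,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\CC{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\Su{\mathcal{S}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Cr{\operatorname{Cr}}
\def\BV{\mathrm{BV}}
\def\SBV{\mathrm{SBV}}
\def\dist{\operatorname{dist}}
\def\res{\,\llcorner\,}
\newcommand*\di{\mathop{}\!\mathrm{d}}

\begin{document}

\centerline{{\Large\textbf{Existence and approximation of minimizers of the}}}
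\vskip 3mm
\centerline{{\Large\textbf{piecewise smooth Chan--Vese model for continuous images}}}
\vskip 10mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The piecewise smooth Chan--Vese model divides an image into two regions and approximates it by a smooth function on each. The direct method does not produce a minimizer, because one region can collapse to a crack inside the other. We prove that minimizers nevertheless exist for every bounded image that is continuous or of Sobolev class. This holds on bounded Lipschitz domains of any dimension $d\geq2$, for any number of channels and any exponent $1<p<\infty$. For these images the interface of a minimizer is a $C^{1,1/4}$ hypersurface outside a relatively closed set of zero area, and almost minimizers of the double-well phase-field approximation converge, along subsequences, to minimizers. The main step is to show that the cracks of a minimizer of the relaxed energy lie, up to a null set, in the discontinuity set of the image. An image with three grey values shows that existence can fail when the image has jumps.

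\vskip 7mm
\noindent{\bf AMSC:} 49J45, 49Q20, 49N60, 68U10.

\noindent{\bf Keywords:} image segmentation, Chan--Vese model, free discontinuity problems, $\Gamma$-convergence.

\section{Introduction}

To segment an image is to split its domain into regions on which the image has a simple description. Variational methods select the regions by balancing the quality of that description against the size of the boundaries. Let $\Omega\subset\R^d$, $d\ge2$, be a bounded open set with Lipschitz boundary, and let $u_0\in L^\infty(\Omega;\R^m)$ be the image. Mumford and Shah \cite{MS} proposed to minimize
\begin{equation}\label{eq:MS}
\int_\Omega|u-u_0|^2\di x+\mu\int_{\Omega\setminus K}|\nabla u|^2\di x+\nu\,\HH^{d-1}(K)
\end{equation}
over closed sets $K$ and functions $u$, where $\mu,\nu>0$. Minimizers exist \cite{DCL}, their edge set $K$ is a hypersurface near almost all of its points \cite{AFP}, and they can be approximated by elliptic problems \cite{AT}. The recent preprints \cite{Dea,OAI} give the complete local description of $K$ in the plane.

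The set $K$ in \eqref{eq:MS} need not enclose anything. Region-based methods instead require it to be the boundary of a set $E$. With a constant approximation on each side, this gives the model of Chan and Vese \cite{CV}. Its piecewise smooth version is due to Vese and Chan \cite{VC} and to Tsai, Yezzi and Willsky \cite{TYW}. For an exponent $1<p<\infty$, the energy is
\begin{equation}\label{eq:PS}
\int_E\big(|c^{(1)}-u_0|^p+\mu|\nabla c^{(1)}|^p\big)\di x+\int_{\Omega\setminus E}\big(|c^{(2)}-u_0|^p+\mu|\nabla c^{(2)}|^p\big)\di x+\nu P(E;\Omega).
\end{equation}
For computations one may replace $\chi_E$ by a phase field $v$ with values in $[0,1]$ and minimize
\begin{equation}\label{eq:PF}
\begin{split}
\E_\eps(v,c^{(1)},c^{(2)})&:=\int_\Omega\big(v|c^{(1)}-u_0|^p+(1-v)|c^{(2)}-u_0|^p\big)\di x\\
&\quad+\mu\int_\Omega\big((v+k_\eps)|\nabla c^{(1)}|^p+(1-v+k_\eps)|\nabla c^{(2)}|^p\big)\di x+\frac{\nu}{c_W}\E^{GL}_\eps(v).
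\end{split}
\end{equation}
Here $\E^{GL}_\eps(v):=\int_\Omega(\eps|\nabla v|^2+\eps^{-1}W(v))\di x$, the continuous potential $W\geq0$ vanishes exactly at $0$ and $1$, and $c_W:=2\int_0^1\sqrt W$. We allow any $k_\eps\ge0$ with $k_\eps\to0$ as $\eps\to0$. The scheme of \cite{FKST} has $k_\eps=0$, while $k_\eps>0$ guarantees that $\E_\eps$ attains its minimum.

Fonseca, Kreusser, Sch\"onlieb and Thorpe \cite{FKST} point out the lack of any theory for minimizers of \eqref{eq:PS}, and set out to obtain them as limits of minimizers of \eqref{eq:PF}. Their theorems concern modified functionals, in which the weights are normalized and the Dirichlet integrals are replaced by Haj\l asz seminorms. For these they prove $\Gamma$-convergence, and convergence of minimizers under a density hypothesis on the limit set. The Haj\l asz seminorm compares values at all pairs of points of a region, including points separated by the other region, and it is not equivalent to the Dirichlet integral uniformly in $E$. The question for \eqref{eq:PS} and \eqref{eq:PF} themselves is therefore a different one.

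Its difficulty is that the class of segmentations is not closed. A layer of $\Omega\setminus E$ between two parts of $E$ can become infinitely thin at bounded cost. In the limit, $c^{(1)}$ jumps across a surface inside $E$, which we call a \emph{crack} and whose area is counted twice. This effect is well known for strained films and material voids; see Bonnetier and Chambolle \cite{BC} and Braides, Chambolle and Solci \cite{BCS}. Similar collapsed interfaces occur in minimizers of capillarity problems \cite{KMS}. One can enlarge the model so as to admit jumps inside the regions, as in the multiphase problem of Bucur, Fragal\`a and Giacomini \cite{BFG}. We show that for continuous images no enlargement is needed.

\subsection{Contributions}
Put $M:=\|u_0\|_{L^\infty}$. Projecting the approximations onto the ball $\{|c|\le M\}$ increases none of the energies in this paper, so we build this bound into the definitions. Let $\X$ be the set of pairs $(E,u)$ such that $E\subset\Omega$ has finite perimeter, $u\in\SBV^p(\Omega;\R^m)$ and $|u|\le M$. We think of $u$ as $c^{(1)}\chi_E+c^{(2)}\chi_{\Omega\setminus E}$. The crack set of the pair is
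\[
\Cr(E,u):=J_u\setminus\partial^*E,
\]
where $J_u$ is the jump set and $\partial^*E$ the reduced boundary. We call $(E,u)$ a \emph{segmentation} if $\HH^{d-1}(\Cr(E,u))=0$. For a segmentation, \eqref{eq:PS} reads
\[
\E^{PS}(E,u):=\int_\Omega\big(|u-u_0|^p+\mu|\nabla u|^p\big)\di x+\nu P(E;\Omega).
\]
By Proposition~\ref{prop:density}, the infimum over all segmentations equals the infimum of \eqref{eq:PS} over smooth sets and smooth functions.

\begin{assumption}\label{ass:image}
The bounded image $u_0$ is continuous in $\Omega$, or it belongs to $\BV(\Omega;\R^m)$ and $\HH^{d-1}(J_{u_0})=0$.
\end{assumption}

This covers all bounded images in $W^{1,1}$, and all bounded images after blurring with an integrable kernel. Our main result is the following.

\begin{theorem}[Existence and regularity]\label{th:main}
Under Assumption~\ref{ass:image}, $\E^{PS}$ attains its minimum among segmentations. For every minimizer $(E,u)$ there are disjoint open sets $E_1,E_2\subset\Omega$, equal to $E$ and $\Omega\setminus E$ up to Lebesgue null sets, such that:
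\begin{enumerate}[label=(\roman*)]
\item the set $K:=\Omega\setminus(E_1\cup E_2)$ equals $\Omega\cap\partial E_1=\Omega\cap\partial E_2$, and $\HH^{d-1}(K)=P(E;\Omega)$;
\item $u\in W^{1,p}(E_i;\R^m)\cap C^1(E_i;\R^m)$ for $i=1,2$;
\item outside a relatively closed $\HH^{d-1}$-null set, $K$ is a $C^{1,1/4}$ hypersurface.
\end{enumerate}
\end{theorem}

Let $\Y$ be the set of triples $(v,c^{(1)},c^{(2)})\in W^{1,2}(\Omega;[0,1])\times W^{1,p}(\Omega;\R^m)^2$ with $|c^{(i)}|\le M$. We say that a sequence in $\Y$ \emph{converges} to $(E,u)\in\X$ if
\[
v_j\to\chi_E\quad\text{and}\quad v_jc_j^{(1)}+(1-v_j)c_j^{(2)}\to u\qquad\text{in }L^1(\Omega).
\]

\begin{corollary}[Convergence of minimizers]\label{cor:conv}
Under Assumption~\ref{ass:image}, $\inf_\Y\E_\eps\to\min\E^{PS}$ as $\eps\to0$. If $\eps_j\to0$ and $(v_j,c_j^{(1)},c_j^{(2)})\in\Y$ satisfy $\E_{\eps_j}(v_j,c_j^{(1)},c_j^{(2)})-\inf_\Y\E_{\eps_j}\to0$, then a subsequence converges to a minimizer $(E,u)$ of $\E^{PS}$. Along this subsequence, $\E^{GL}_{\eps_j}(v_j)\to c_WP(E;\Omega)$.
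\end{corollary}

These conclusions hold although $\E^{PS}$ is not the $\Gamma$-limit of $\E_\eps$. As \cite{BCS} leads one to expect, the $\Gamma$-limit is
\[
\F(E,u):=\int_\Omega\big(|u-u_0|^p+\mu|\nabla u|^p\big)\di x+\nu P(E;\Omega)+2\nu\,\HH^{d-1}(\Cr(E,u)),\qquad (E,u)\in\X.
\]
The core of the paper is that minimizers of $\F$ can have cracks only where the image is discontinuous.

\begin{theorem}[Location of cracks]\label{th:cracks}
Let $u_0$ be bounded and let $(E,u)$ minimize $\F$ in $\X$. Then $u_0$ is discontinuous at $\HH^{d-1}$-almost every point of $\Cr(E,u)$. If moreover $u_0\in\BV(\Omega;\R^m)$, then $\HH^{d-1}(\Cr(E,u)\setminus J_{u_0})=0$.
\end{theorem}

The statement resembles the jump inclusion theorem of Caselles, Chambolle and Novaga for total variation denoising \cite{CCN}. Here, however, $u$ does develop new jumps, and the point is that all of them separate the two regions. Assumption~\ref{ass:image} cannot be dropped.

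\begin{proposition}[Nonexistence]\label{prop:example}
For all $p>1$ and $\mu,\nu>0$ there are a bounded Lipschitz domain $\Omega\subset\R^2$ and a function $u_0\in\BV(\Omega)$ with three values for which $\E^{PS}$ has no minimizer.
\end{proposition}

Vese and Chan \cite{VC} also use several level set functions, with the sum of the perimeters as length term, in order to represent arbitrary partitions. For continuous images this yields no new minimizing approximations.

\begin{corollary}[Several level set functions]\label{cor:multi}
Let Assumption~\ref{ass:image} hold and let $k\geq1$. Consider the energy
\[
\int_\Omega\big(|u-u_0|^p+\mu|\nabla u|^p\big)\di x+\nu\sum_{i=1}^kP(A_i;\Omega),
\]
where $(A_i,u)\in\X$ and $\HH^{d-1}(J_u\setminus\bigcup_i\partial^*A_i)=0$. Its minimum is attained and equals $\min\E^{PS}$. For every minimizer, $(A_1\triangle\cdots\triangle A_k,u)$ is a segmentation that minimizes $\E^{PS}$.
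\end{corollary}

Let us explain the proof of Theorem~\ref{th:cracks}. Suppose first that $u_0$ is continuous and that a smooth piece of crack, with traces $u^+\ne u^-$, lies inside $E$. Open it into a lens of half-thickness $t\zeta$, give the lens to the other region, and put $u=c:=(u^++u^-)/2$ there. The surface energy changes by $O(t^2)$ and the Dirichlet integral does not increase. To first order, the fidelity term drops by
\[
t\int\zeta\,\big(|u^+-u_0|^p+|u^--u_0|^p-2|c-u_0|^p\big)\di\HH^{d-1}>0 .
\]
So smooth cracks do not occur. A priori, though, the crack could be a nowhere dense subset of a hypersurface, surrounded by bubbles and perforated by channels. In a ball of radius $r$ the best lens gains only about $r^{d+1}$, against a surface energy of order $r^{d-1}$, so an ordinary blow-up does not see the gain.

We therefore introduce a quantity $\omega\ge r$ that measures the distance from a flat double sheet at scale $r$. It involves the excess with respect to a minimal graph rather than a plane, and only that part of the Dirichlet energy density which exceeds the level $\omega$. We show that a minimizer can be replaced by a model configuration, and the model opened, with errors that are small compared with $\omega^2$. It follows that $\omega/r$ is halved whenever $r$ is reduced by a fixed factor, which is incompatible with $\omega\geq r$. The scheme descends from De Giorgi's harmonic approximation for minimal boundaries (see \cite{Maggi}) and its adaptation to \eqref{eq:MS} in \cite{AFP}.

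We do not study regularity up to $\partial\Omega$, the dimension of the singular set, or the regime $\mu\to\infty$ of \cite{FKST}.

\subsection{Overview}
Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:gamma} identifies the $\Gamma$-limit. Section~\ref{sec:lin} contains the comparison argument near one or two flat sheets. We use it for two sheets in Section~\ref{sec:cracks}, to prove Theorem~\ref{th:cracks}, and for one sheet in Section~\ref{sec:reg}, where the remaining results are proved. Two approximation lemmas are proved in the appendix.

\section{Definitions and preliminary results}\label{sec:prelim}

\subsection{Notation}
We write $n:=d-1$ and $x=(x',x_d)\in\R^n\times\R$. Balls in $\R^n$ centred at the origin are denoted by $B_r$, balls in $\R^d$ by $\BB_r(x)$, and $Q_r:=B_r\times(-r,r)$. For a set $E$ of finite perimeter, $N_E$ is the inner unit normal, and $E^{(0)}$, $E^{(1)}$ are the sets of points of density $0$ and $1$. The space $\SBV^p$ consists of the special functions of bounded variation with $\nabla u\in L^p$ and $\HH^n(J_u)<\infty$. We use the standard theory of \cite{AFP}, and relations between rectifiable sets are understood up to $\HH^n$-null sets. The surface part of $\F$ is the measure
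\[
\Su(E,u;A):=P(E;A)+2\HH^n(A\cap\Cr(E,u)).
\]
For $z\in\R^n$ let $N(z):=(-z,1)/\sqrt{1+|z|^2}$. A function $q(x')$ solves the minimal surface equation exactly when the field $x\mapsto N(\nabla q(x'))$ is divergence free.

\subsection{Lipschitz approximation}
The first lemma is a variant of the Lipschitz approximation of sets with small excess \cite{Maggi}. It requires no minimality.

\begin{lemma}\label{lem:graph}
There are $\beta_0,C>0$, depending only on $d$, with the following property. Let $U\subset Q_{1/2}$ have finite perimeter, and suppose that
\[
\beta:=\HH^n\big(\{x\in Q_{1/2}\cap\partial^*U\colon|N_U-e_d|>1/2\}\big)\le\beta_0 .
\]
Then there are a $C$-Lipschitz function $\phi\colon B_{1/2}\to[-\frac12,\frac12]$ and a Borel set $G\subset B_{1/2}$ with $|B_{1/2}\setminus G|\le C\beta$ such that, inside $Q_{1/2}$:
\begin{enumerate}[label=(\roman*)]
\item over $G$, the vertical slices of $U$ are those of $\{x_d>\phi\}$, the set $\partial^*U$ is the graph of $\phi$, and $N_U=N(\nabla\phi)$;
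\item the part of $\partial^*U$ over $B_{1/2}\setminus G$ has $\HH^n$-measure at most $C\beta$;
\item $|U\triangle\{x_d>\phi\}|\le C\beta^{d/n}$.
\end{enumerate}
\end{lemma}

The second lemma combines Lipschitz truncation \cite{AF,Amb}, the choice of a good truncation level \cite{DMS}, and the Poincar\'e inequality of \cite{DCL}.

\begin{lemma}\label{lem:trunc}
Let $D\subset\R^d$ be the image of the unit ball under a $\Lambda$-bi-Lipschitz map, and let $\eps>0$. There are $T,\delta_0>0$, depending only on $\eps,\Lambda,d,m,p$, with the following property. Suppose that $0<a\le1$ and that $z\in\SBV^p(D;\R^m)$ satisfies
\[
\int_D(|\nabla z|^p-1)_+\di x\le a,\qquad\HH^n(J_z)\le\delta_0a .
\]
Then there are a $T$-Lipschitz map $w\colon\R^d\to\R^m$ and a map $y\in\SBV^p(D;\R^m)$ such that $|y|\le|z-w|$, $|\nabla y|\le|\nabla z-\nabla w|$, $J_y\subset J_z$, and
\[
\int_{D\cap\{w\ne z\}}(1+|\nabla w|^p)\di x+\int_D|y|^p\di x\le\eps a,\qquad|\{z\ne w+y\}|\le C\,\HH^n(J_z)^{d/n},
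\]
where $C=C(\Lambda,d,m,p)$.
\end{lemma}

\subsection{\texorpdfstring{$p$}{p}-harmonic maps}
We use the gradient estimates of Uhlenbeck \cite{Uh} and Tolksdorf \cite{Tol} in the interior, and the following version at a boundary with the natural boundary condition. It reduces to the interior estimate for a Lipschitz metric by even reflection in normal coordinates; see Hamburger \cite{Ham}.

\begin{theorem}\label{th:pharm}
There are $\alpha,\delta_1,C>0$, depending only on $d,m,p$, with the following property. Let $\|\psi-h\|_{C^3(B_{1/4})}\le\delta_1$ for a constant $|h|\le\frac1{16}$, and let $H:=Q_{1/4}\cap\{x_d>\psi\}$. If $w$ minimizes $\int_H|\nabla w|^p\di x$ among maps with the same trace on $\partial H\cap\partial Q_{1/4}$, then
\[
\|\nabla w\|_{C^{0,\alpha}(H\cap Q_{1/8})}\le C\|\nabla w\|_{L^p(H)},
\]
and the normal derivative of $w$ vanishes on the graph of $\psi$ in $Q_{1/8}$.
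\end{theorem}

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence to the relaxed energy}\label{sec:gamma}

In this section $u_0$ is only assumed to be bounded. The results are two-phase counterparts of those in \cite{BCS}.

\begin{theorem}[Compactness and liminf inequality]\label{th:liminf}
Let $\eps_j\to0$, and let $(v_j,c_j^{(1)},c_j^{(2)})\in\Y$ have bounded energies $\E_{\eps_j}$. Then a subsequence converges to an element of $\X$. If the sequence converges to $(E,u)$, then
\[
\liminf_{j\to\infty}\E^{GL}_{\eps_j}(v_j)\ge c_W\,\Su(E,u;\Omega),
\]
and the lower limit of the sum of the other terms in \eqref{eq:PF} is at least $\int_\Omega(|u-u_0|^p+\mu|\nabla u|^p)\di x$.
\end{theorem}

\begin{proof}
By the Modica--Mortola compactness theorem \cite{Mod}, we may assume that $v_j\to\chi_E$ in $L^1$. Fix $\delta\in(0,\frac12)$. By the coarea formula there are $t_j\in(\delta,1-\delta)$ such that the sets $A_j:=\{v_j>t_j\}$ satisfy
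\begin{equation}\label{eq:coarea}
P(A_j;\Omega)\cdot2\int_\delta^{1-\delta}\sqrt W\di t\le\E^{GL}_{\eps_j}(v_j).
\end{equation}
Put $u_j:=c_j^{(1)}\chi_{A_j}+c_j^{(2)}\chi_{\Omega\setminus A_j}$. Then $J_{u_j}\subset\partial^*A_j$, and $\nabla u_j$ is bounded in $L^p$. By Ambrosio's theorem \cite[Theorems 4.7 and 4.8]{AFP}, along a subsequence $u_j\to u\in\SBV^p$ in $L^1$ and $\nabla u_j\rightharpoonup\nabla u$ in $L^p$. Since $\chi_{A_j}-v_j\to0$ in $L^1$, the triples converge to $(E,u)$.

Let $\rho_j:=v_j$ on $A_j$ and $\rho_j:=1-v_j$ elsewhere. The bulk terms of \eqref{eq:PF} are at least $\int_\Omega\rho_j(|u_j-u_0|^p+\mu|\nabla u_j|^p)\di x$. As $\rho_j\to1$ boundedly in measure, $\rho_j^{1/p}\nabla u_j\rightharpoonup\nabla u$. This gives the bulk inequality.

Let $\lambda$ be any weak-$*$ limit point of $|D\chi_{A_j}|$ in $\Omega$. Then $\lambda\ge|D\chi_E|$. For $\varphi\in C^1(\R^m;[-1,1])$, the singular part of the derivative of $\varphi(u_j)\chi_{A_j}$ is dominated by $|D\chi_{A_j}|$. By Ambrosio's theorem it converges weakly-$*$ to the singular part of $D(\varphi(u)\chi_E)$. Hence
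\[
\lambda\ge|\varphi(u^+)-\varphi(u^-)|\,\HH^n\res(J_u\cap E^{(1)}).
\]
Taking the supremum over a countable dense family of functions $\varphi$ gives $\lambda\ge2\HH^n\res(J_u\cap E^{(1)})$. The same holds with $E^{(0)}$. The three lower bounds are mutually singular, so $\lambda\ge\Su(E,u;\cdot)$. We conclude from \eqref{eq:coarea} by letting $\delta\to0$.
\end{proof}

\begin{proposition}[Density]\label{prop:density}
For every $(E,u)\in\X$ there are smooth sets $A_k\subset\R^d$ and maps $c_k^{(i)}\in C^\infty(\overline\Omega;\R^m)$ with $|c_k^{(i)}|\le M$ such that, with $u_k:=c_k^{(1)}\chi_{A_k}+c_k^{(2)}\chi_{\Omega\setminus A_k}$,
\[
(\chi_{A_k},u_k)\to(\chi_E,u)\text{ in }L^1(\Omega),\qquad\limsup_{k\to\infty}\E^{PS}(A_k\cap\Omega,u_k)\le\F(E,u).
\]
\end{proposition}

\begin{proof}
It suffices to find sets of finite perimeter and maps in $W^{1,p}(\Omega;\R^m)$, since the maps can then be projected and both can be smoothed. By reflection across $\partial\Omega$, extend $E$ and $u$ to $\R^d$, with bounded support, so that $\HH^n((\partial^*E\cup J_u)\cap\partial\Omega)=0$. Put $\ell_1:=\HH^n(\Omega\cap J_u\cap E^{(1)})$ and $\ell_2:=\HH^n(\Omega\cap J_u\cap E^{(0)})$, and fix $\delta>0$.

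We start from the set $E$ and the functions $z_1=z_2=u$, where $z_1$ is used on the set and $z_2$ on its complement. Each step below changes the set, the resulting function and the bulk energy by an arbitrarily small amount, so we only track the surface terms.

\emph{Step 1: moving the jumps off the interface.} Choose disjoint compact sets $K_i^\pm\subset J_u$, $1\le i\le d$, that cover $J_u$ up to measure $\delta$. We require that $\pm e_i$ be transversal to $J_u$ on $K_i^\pm$ and point out of $E$ on $K_i^\pm\cap\partial^*E$. Let $X\in C_c^\infty(\R^d;\R^d)$ equal $\pm e_i$ near $K_i^\pm$, and put $\Phi_t:=\mathrm{Id}+tX$. By slicing \cite[Theorem 3.108]{AFP}, for $\HH^n$-almost every $x\in K_i^\pm$ and all small $t>0$, we have $\Phi_t(x)\in E^{(0)}$ unless $x\in E^{(1)}$, and $\Phi_{-t}(x)\in E^{(1)}$ unless $x\in E^{(0)}$. For small $t$, the functions $z_1:=u\circ\Phi_t^{-1}$ and $z_2:=u\circ\Phi_{-t}^{-1}$ thus satisfy
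\[
\HH^n(\overline\Omega\cap J_{z_1}\setminus E^{(0)})<\ell_1+2\delta,\qquad\HH^n(\overline\Omega\cap J_{z_2}\setminus E^{(1)})<\ell_2+2\delta .
\]

\emph{Step 2: smoothing.} Replace $E$ by a smooth open superlevel set $E'$ of a mollification of $\chi_E$, at a fixed level in $(0,1)$, with $P(E';\Omega)<P(E;\Omega)+\delta$. As the mollification radius tends to zero, each point of $E^{(1)}$ eventually lies in $E'$, and each point of $E^{(0)}$ eventually lies outside $\overline{E'}$. With $F_1:=\overline\Omega\cap\overline{E'}$ and $F_2:=\overline\Omega\setminus E'$, we may therefore assume that $\HH^n(J_{z_i}\cap F_i)<\ell_i+2\delta$.

By the theorem of Cortesani and Toader \cite{CT}, applied in a large ball, $z_i$ is the $L^1$ limit of uniformly bounded maps that are $W^{1,\infty}$ outside a finite union $\Sigma_i$ of closed $n$-simplices. Their gradients converge in $L^p$, and $\HH^n(\Sigma_i)\to\HH^n(J_{z_i})$. We replace $z_i$ by such a map. Lower semicontinuity of the jump area in the open complement of $F_i$ allows us to keep
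\[
\HH^n(\Sigma_i\cap F_i)<\ell_i+2\delta .
\]
This strict inequality survives a small translation of $z_1$, so we may also assume $\HH^n(\Sigma_1\cap\Sigma_2)=0$.

\emph{Step 3: covering the cracks.} The Minkowski content of a compact subset $K$ of $\Sigma_i$ equals $\HH^n(K)$. By the coarea formula there are arbitrarily small $\rho$ for which $K^\rho:=\{\dist(\cdot,K)<\rho\}$ has perimeter at most $2\HH^n(K)+\delta$.

Take $K_2:=\Sigma_2\cap F_2$ and $E'':=E'\cup K_2^\rho$ for such a $\rho$. The compact set $\overline\Omega\setminus E''$ misses $\Sigma_2$, so a cut-off of $z_2$ gives $c^{(2)}\in W^{1,p}(\Omega;\R^m)$ that equals $z_2$ there. For small $\rho$, the set $K_1:=\Sigma_1\cap\overline\Omega\cap\overline{E''}$ has measure less than $\ell_1+2\delta$, because $\HH^n(\Sigma_1\cap\Sigma_2)=0$.

Now fix $\rho$ and $c^{(2)}$, and put $A:=E''\setminus K_1^{\rho'}$ for a suitable small $\rho'$. A cut-off of $z_1$ gives $c^{(1)}\in W^{1,p}(\Omega;\R^m)$ that equals $z_1$ on $A\cap\Omega$. The energy of $c^{(2)}$ in $K_1^{\rho'}$ tends to zero with $\rho'$. Finally, $P(A;\Omega)\le P(E;\Omega)+2\ell_1+2\ell_2+11\delta$.
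\end{proof}

\begin{theorem}[Limsup inequality]\label{th:limsup}
For every $(E,u)\in\X$ and $\eps_j\to0$ there is a sequence in $\Y$ that converges to $(E,u)$ and along which $\limsup_j\E_{\eps_j}\le\F(E,u)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:density} and a diagonal argument, we may assume that $u=c^{(1)}\chi_E+c^{(2)}\chi_{\Omega\setminus E}$ with smooth $c^{(i)}$. Keep these maps fixed, and take $v_j\to\chi_E$ with $0\le v_j\le1$ and $\E^{GL}_{\eps_j}(v_j)\to c_WP(E;\Omega)$ as in \cite{Mod}. The bulk terms converge by dominated convergence.
\end{proof}

It follows that $\F$ has minimizers in $\X$, and that
\begin{equation}\label{eq:infima}
\min_\X\F=\inf\E^{PS}=\lim_{\eps\to0}\inf_\Y\E_\eps .
\end{equation}

\section{Comparison near flat interfaces}\label{sec:lin}

From now on $(E,u)$ is a minimizer of $\F$. By projection, it is also minimal among pairs in which $u$ is merely bounded. Dilating $x$ and multiplying $u$ and $u_0$ by a constant, we may assume that $\mu=\nu=1$. In this section $C$ depends only on $d,m,p,M$, and $\eps$ denotes a small tolerance, unrelated to the phase field.

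\subsection{The setting}
The \emph{blow-up} at $x_0$ and scale $r$ is obtained by composing $\chi_E$, $u$ and $u_0$ with $x\mapsto x_0+rRx$, where $R$ is a rotation and the image of $Q_1$ lies in $\Omega$. We keep the letters $E,u,u_0$ for it. Under compactly supported perturbations in $Q_1$, it minimizes $\Su(E,u;Q_1)+\int_{Q_1}e(u)\di x$, where
\[
e(u):=e_0(u)+r|u-u_0|^p,\qquad e_0(u):=r^{1-p}|\nabla u|^p .
\]

A \emph{configuration} is a triple $\CC=(U^+,U^-,u)$ of two disjoint sets of finite perimeter and a bounded map in $\SBV^p$. Its \emph{extra jumps} and its \emph{holes} are the sets
\[
\Sigma:=J_u\setminus(\partial^*U^+\cup\partial^*U^-),\qquad Y:=(\partial^*U^+\cap\partial^*U^-)\setminus J_u .
\]
Since $\partial^*(U^+\cup U^-)=\partial^*U^+\triangle\partial^*U^-$, we have
\begin{equation}\label{eq:identity}
|D\chi_{U^+}|+|D\chi_{U^-}|+2\HH^n\res\Sigma=\Su(U^+\cup U^-,u;\cdot)+2\HH^n\res Y .
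\end{equation}
Given a weight $\theta\in\{\frac12,1\}$ and a solution $q$ of the minimal surface equation, the \emph{excess} of $\CC$ is the nonnegative measure
\[
\A_q(\CC;A):=\theta\sum_\pm\int_{A\cap\partial^*U^\pm}\big(1\mp N_{U^\pm}\cdot N(\nabla q)\big)\di\HH^n+2\HH^n(A\cap\Sigma).
\]

We consider a sequence of blow-ups $(E,u)$ at scales $r$, with configurations $\CC=(U^+,U^-,u)$ and numbers $\omega\to0$. The index $j$ of the sequence is suppressed. Limits and the symbol $o(\cdot)$ refer to $j\to\infty$, and we pass to subsequences when needed.

\begin{assumption}\label{ass:seq}
One of the following cases holds.
\begin{enumerate}
\item[(S)] \emph{Single sheet:} $U^+=E$, $U^-=Q_1\setminus E$, $\theta=\frac12$ and $\kappa:=\omega^2$.
\item[(D)] \emph{Double sheet:} $U^+\cup U^-=E$, $\theta=1$ and $\kappa:=\omega$. Moreover, $P(E;Q_1)\to0$ and $\HH^n(Y\cap Q_{1/2})=o(\omega^2)$.
\end{enumerate}
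In both cases, $U^\pm\to\{\pm(x_d-h)>0\}$ in $L^1(Q_{1/2})$ for some $|h|\le\frac1{16}$. There are solutions $q$ of the minimal surface equation in $B_1$, with $\nabla q\to0$ in $C^\infty_{\rm loc}(B_1)$, such that
\[
r\le\kappa,\qquad\A_q(\CC;Q_1)\le\omega^2,\qquad\int_{Q_1}(e_0(u)-\kappa)_+\di x\le\omega^2 .
\]
\end{assumption}

This assumption is in force for the rest of the section. Let $\CC'=(V^+,V^-,u')$ be a configuration that agrees with $\CC$ outside a compact subset of $Q_{1/2}$, with complementary sets $V^\pm$ in case (S). Then
\begin{equation}\label{eq:min}
\A_q(\CC;Q_{1/2})+\int_{Q_{1/2}}e(u)\di x\le\A_q(\CC';Q_{1/2})+\int_{Q_{1/2}}e(u')\di x+o(\omega^2),
\end{equation}
with an error independent of $\CC'$. Indeed, the divergence-free field $N(\nabla q)$ has the same flux through $\partial^*U^\pm$ as through $\partial^*V^\pm$. In case (S) we compare $(E,u)$ with $(V^+,u')$. In case (D) we compare it with $(V^+\cup V^-,u')$ and use \eqref{eq:identity} for both configurations.

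\subsection{The model configuration}
Apply Lemma~\ref{lem:graph} to $U^+$ and, upside down, to $U^-$. In both cases $\beta\le C\omega^2$. We obtain $C$-Lipschitz functions $\phi^\pm$, which converge uniformly to $h$, and a common good set $G$. On $G$ we have $\phi^-\le\phi^+$. Replacing $\phi^-$ by $\min\{\phi^-,\phi^+\}$ preserves the conclusions of the lemma, so we assume this inequality everywhere. In case (S) we take $\phi^-=\phi^+$.

Let $D^\pm:=Q_{1/2}\cap\{\pm(x_d-\phi^\pm)>0\}$, and let $J'$ be the part of $J_u\cap Q_{1/2}$ that lies on neither graph. The excess bound gives
\begin{equation}\label{eq:graphs}
\begin{gathered}
|B_{1/2}\setminus G|+\sum_\pm\int_{B_{1/2}}|\nabla(\phi^\pm-q)|^2\di x'+\HH^n(J')\le C\omega^2,\\
|Q_{1/2}\cap(U^\pm\triangle D^\pm)|\le C\omega^{2d/n}=o(\omega^2).
\end{gathered}
\end{equation}
In case (D), almost every vertical line over $G\cap\{\phi^-<\phi^+\}$ meets $\partial^*E$. Hence $|\{\phi^-<\phi^+\}|\to0$, and the Sobolev--Poincar\'e and H\"older inequalities give $\|\phi^+-\phi^-\|_{L^2}=o(\omega)$.

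Add a constant to $q$ so that $\phi^+-q$ has mean zero on $B_{1/2}$. Then $q\to h$. Along a subsequence, both graphs have the same rescaled limit:
\[
\frac{\phi^\pm-q}{\omega}\to f\quad\text{weakly in }W^{1,2}(B_{1/2})\text{ and strongly in }L^2(B_{1/2}),\qquad\|f\|_{W^{1,2}}\le C .
\]
Let $f_\omega$ be the truncation of $f$ at $\pm\omega^{-1/2}$, and put $\psi:=q+\omega f_\omega$. Then $\psi\to h$ uniformly, and
\begin{equation}\label{eq:close}
\|\phi^+-\psi\|_{L^2(B_{1/2})}+\|\phi^--\psi\|_{L^2(B_{1/2})}=o(\omega).
\end{equation}

Next we select a shell in which to glue. On $Q_{1/2}$ consider the measures
\[
\gamma:=\HH^n\res J'+(e_0(u)-\kappa)_+\di x+\Big(\sum_\pm|\nabla(\phi^\pm-q)|^2+\omega^2|\nabla f|^2\Big)\HH^n\res\{x_d=0\}.
\]
Along a subsequence, $\omega^{-2}\gamma$ has a finite weak-$*$ limit. Fix $s\in(\frac13,\frac12)$ such that this limit does not charge $\partial Q_s$. For each small $\eps>0$ there is then $\delta>0$, with $s+4\delta<\frac12$, such that
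\begin{equation}\label{eq:shell}
\gamma(\overline{Q_{s+4\delta}}\setminus Q_s)\le\eps\omega^2\qquad\text{for large }j.
\end{equation}
The subsequence, $f$ and $s$ do not depend on $\eps$.

Finally we approximate $u$. Put
\[
\sigma:=(\kappa r^{p-1})^{1/p}\le\kappa,\qquad z:=u/\sigma,\qquad a:=\omega^2/\kappa,
\]
so that $e_0(u)=\kappa|\nabla z|^p$ and $\int_{Q_1}(|\nabla z|^p-1)_+\di x\le a$. We have $\HH^n(J_z\cap D^\pm)\le C\kappa a$. For large $j$ we can thus apply Lemma~\ref{lem:trunc} in $D^\pm$ with tolerance $\eps\delta^p$. We obtain $T$-Lipschitz maps $w^\pm$, with $T$ independent of $j$, and maps $y^\pm$, such that
\begin{equation}\label{eq:trunc}
\begin{gathered}
\kappa\int_{D^\pm\cap\{w^\pm\ne z\}}\big(1+|\nabla w^\pm|^p+\delta^{-p}|y^\pm|^p\big)\di x\le\eps\omega^2,\\
|D^\pm\cap\{z\ne w^\pm+y^\pm\}|=o(\omega^2).
\end{gathered}
\end{equation}
The maps $\sigma w^\pm$ agree with $u$ somewhere and have Lipschitz constant $\sigma T\to0$. So they are bounded by $M+1$ on $Q_1$ for large $j$. The model map is
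\[
\tilde u:=\sigma w^+\ \text{ on }\{x_d>\psi\},\qquad\tilde u:=\sigma w^-\ \text{ on }\{x_d<\psi\}.
\]
Since $r\le\kappa$, we have $e(\sigma w^\pm)\le C\kappa(1+|\nabla w^\pm|^p)$. By \eqref{eq:close}, the region between the graphs of $\psi$ and $\phi^\pm$ has volume $o(\omega)$, so it carries an energy $o(\kappa\omega)=o(\omega^2)$ of $\tilde u$. Together with \eqref{eq:trunc}, this gives
\begin{equation}\label{eq:model}
\int_{Q_{1/2}\cap\{\tilde u\ne u\}}e(\tilde u)\di x\le C\eps\omega^2\qquad\text{for large }j.
\end{equation}

\subsection{Consequences of minimality}

\begin{lemma}[Comparison]\label{lem:comp}
Let $\zeta^-\le\zeta^+$ belong to $C_c^\infty(B_s)$, with $\zeta^-=\zeta^+$ in case (S). For each $j$, let $u'\in\SBV^p(Q_s;\R^m)$ be bounded, agree with $\tilde u$ near $\partial Q_s$, and jump only on the graphs of $\psi+\omega\zeta^\pm$. Then, for large $j$,
\begin{align*}
\A_q(\CC;Q_s)+\int_{Q_s\cap\{u\ne\tilde u\}}e(u)\di x&\le\frac{\theta\omega^2}{2}\sum_\pm\int_{B_s}|\nabla(f+\zeta^\pm)|^2\di x'\\
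&\quad+\int_{Q_s}\big(e(u')-e(\tilde u)\big)\di x+C\eps\omega^2 .
\end{align*}
\end{lemma}

\begin{proof}
\emph{The competitor.} For $k=1,2,3$, let $0\le\eta_k\le1$ be a $\delta^{-1}$-Lipschitz function that equals $1$ on $Q_{s+(k-1)\delta}$ and $0$ outside $Q_{s+k\delta}$. Evaluating $\eta_1$ and $\eta_2$ at $(x',0)$, put
\begin{align*}
\psi^+&:=\phi^+-\eta_2(\phi^+-\phi^-)+\eta_1(\psi-\phi^-)+\omega\zeta^+,\\
\psi^-&:=\phi^-+\eta_1(\psi-\phi^-)+\omega\zeta^-,
\end{align*}
and $V^\pm:=\{\pm(x_d-\psi^\pm)>0\}$. These functions converge uniformly to $h$, and
\begin{itemize}
\item on $B_s$, $\psi^\pm=\psi+\omega\zeta^\pm$;
\item on $B_{s+\delta}\setminus B_s$, $\psi^+=\psi^-$;
\item outside $B_{s+\delta}$, $\phi^-=\psi^-\le\psi^+\le\phi^+$, with $\psi^+=\phi^+$ outside $B_{s+2\delta}$.
\end{itemize}
Thus, coming from outside, we first close the layer between the sheets and only then move them. Extend $u'$ to $Q_{s+4\delta}\setminus Q_s$ by
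\[
u':=\sigma\big(w^\pm+(1-\eta_3)y^\pm\big)\ \text{ on }V^\pm,\qquad u':=u\ \text{ on }\{\psi^-<x_d<\psi^+\}.
\]
This is well defined, since $y^\pm$ is needed only outside $Q_{s+2\delta}$, where $V^\pm$ coincides with $D^\pm$.

By \eqref{eq:graphs} and \eqref{eq:trunc}, the configuration $(V^+,V^-,u')$ differs from $\CC$ in $Q_{s+4\delta}\setminus Q_{s+3\delta}$ on a set of volume $o(\omega^2)$. By Fubini's theorem there is $\rho\in(s+3\delta,s+4\delta)$ such that neither configuration jumps along $\partial Q_\rho$ and their traces there differ on a set of area $o(\omega^2)$. Let $\CC'$ be $(V^+,V^-,u')$ in $Q_\rho$ and $\CC$ outside. Then $\CC'$ is admissible in \eqref{eq:min}, and $\A_q(\CC';\partial Q_\rho)=o(\omega^2)$.

\emph{Its excess.} Put $\Phi(\xi):=\sqrt{1+|\xi|^2}$. Since $D^2\Phi\le\mathrm{Id}$,
\[
\big(1-N(\xi)\cdot N(\xi_0)\big)\Phi(\xi)=\Phi(\xi)-\Phi(\xi_0)-D\Phi(\xi_0)\cdot(\xi-\xi_0)\le\tfrac12|\xi-\xi_0|^2 .
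\]
So the graph of $\psi^\pm$ contributes at most $\frac\theta2\int|\nabla(\psi^\pm-q)|^2\di x'$ to the excess. Over $B_s$ this gives the first term of the asserted bound, up to $o(\omega^2)$. Over $B_\rho\setminus B_s$ it gives at most $C\eps\omega^2+\delta^{-2}o(\omega^2)$, by \eqref{eq:shell} and \eqref{eq:close}. The extra jumps of $\CC'$ in $Q_\rho$ lie in $J'\setminus Q_s$, and have area at most $\eps\omega^2$ by \eqref{eq:shell}.

\emph{Its bulk energy.} We have $e(u')=e(u)$ almost everywhere on $\{u'=u\}$. A point of $Q_\rho\setminus Q_s$ at which $u'\ne u$ lies either in $V^\pm\setminus D^\pm$ or in $V^\pm\cap D^\pm\cap\{w^\pm\neq z\}$. Points of the first kind fill a volume $o(\omega)$, and there $e(u')\le C\kappa(1+T^p)$. At points of the second kind,
\[
e(u')\le C\kappa\big(1+|\nabla w^\pm|^p+\delta^{-p}|y^\pm|^p\big)+C(e_0(u)-\kappa)_+ .
\]
By \eqref{eq:trunc} and \eqref{eq:shell}, we get $\int_{Q_\rho\setminus Q_s}(e(u')-e(u))\di x\le C\eps\omega^2$ for large $j$.

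Insert these bounds into \eqref{eq:min} and subtract $\int_{Q_s}e(\tilde u)\di x$ from both sides. The lemma then follows from \eqref{eq:model}.
\end{proof}

\begin{lemma}[Convergence of the excess]\label{lem:excess}
We have $\omega^{-2}\A_q(\CC;Q_s)\to\theta\int_{B_s}|\nabla f|^2\di x'$. Moreover, let $\tau\le\frac14$, and let $q'$ be solutions of the minimal surface equation in $B_\tau$ such that $\nabla(q'-q)/\omega$ converges uniformly to a bounded field $F$. Then
\[
\limsup\omega^{-2}\A_{q'}(\CC;Q_\tau)\le\theta\int_{B_\tau}|\nabla f-F|^2\di x' .
\]
\end{lemma}

\begin{proof}
Put $\Xi^\pm:=\omega^{-1}\big(N(\nabla\phi^\pm)-N(\nabla q)\big)(1+|\nabla\phi^\pm|^2)^{1/4}\chi_G$. For unit vectors, $1-N\cdot N'=\frac12|N-N'|^2$. Therefore
\[
\omega^{-2}\A_q(\CC;Q_s)=\frac\theta2\sum_\pm\int_{B_s}|\Xi^\pm|^2\di x'+R,
\]
where $R\ge0$ accounts for the extra jumps and for the parts of $\partial^*U^\pm$ over the complement of $G$. The fields $\Xi^\pm$ are bounded in $L^2$. By \eqref{eq:graphs} and $\nabla q\to0$, they differ from $(-\nabla(\phi^\pm-q)/\omega,0)$ by $o(1)$ in $L^1$. Hence $\Xi^\pm\rightharpoonup(-\nabla f,0)$ in $L^2$.

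Apply Lemma~\ref{lem:comp} with $\zeta^\pm=0$ and $u'=\tilde u$. As $\eps$ is arbitrary, the upper limit of $\omega^{-2}\A_q(\CC;Q_s)$ is at most $\theta\int_{B_s}|\nabla f|^2\di x'$. So $\Xi^\pm$ converges strongly in $L^2(B_s)$ and $R\to0$, which proves the first claim.

For the second claim, note that $\omega^{-1}(N(\nabla q')-N(\nabla q))\to(-F,0)$ uniformly. By the strong convergence, the graphs over $G$ give the stated limit. The other parts of $\partial^*U^\pm$ have area $O(\omega^2)$. Together with the extra jumps, they contribute at most $2R+O(\omega^2)\to0$.
\end{proof}

Combining the two lemmas, we obtain for $\zeta^\pm$ and $u'$ as in Lemma~\ref{lem:comp}, and for large $j$,
\begin{equation}\label{eq:key}
\begin{split}
\int_{Q_s\cap\{u\ne\tilde u\}}e(u)\di x&\le\theta\omega^2\sum_\pm\int_{B_s}\Big(\nabla f\cdot\nabla\zeta^\pm+\frac12|\nabla\zeta^\pm|^2\Big)\di x'\\
&\quad+\int_{Q_s}\big(e(u')-e(\tilde u)\big)\di x+C\eps\omega^2 .
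\end{split}
\end{equation}

\begin{lemma}[Bulk estimate]\label{lem:bulk}
Suppose that $f$ is harmonic in $B_s$ and that $r\sigma=o(\omega^2)$. Let $H^\pm:=Q_{1/4}\cap\{\pm(x_d-\psi)>0\}$, and let $\hat w^\pm$ minimize the $p$-Dirichlet integral in $H^\pm$ among maps equal to $w^\pm$ on $\partial H^\pm\cap\partial Q_{1/4}$. Then, for large $j$,
\begin{gather}
\|\nabla\hat w^\pm\|_{C^{0,\alpha}(H^\pm\cap Q_{1/8})}\le C,\label{eq:holder}\\
\int_{H^\pm}\big(|\nabla w^\pm|+|\nabla\hat w^\pm|\big)^{p-2}|\nabla w^\pm-\nabla\hat w^\pm|^2\di x\le C\eps a.\label{eq:V}
\end{gather}
Moreover, for $\tau\le\frac18$ and $L_\tau:=\max_\pm\sup_{H^\pm\cap Q_\tau}|\nabla\hat w^\pm|$,
\begin{equation}\label{eq:bulk}
\int_{Q_\tau}\big(e_0(u)-\kappa(2L_\tau)^p\big)_+\di x\le C\eps\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
For large $j$ we have $\psi=q+\omega f$ on $B_{1/4}$, so $\psi\to h$ in $C^3(\overline{B_{1/4}})$. By \eqref{eq:trunc}, \eqref{eq:close} and the bound on $\nabla z$, we have $\int_{H^\pm}|\nabla w^\pm|^p\di x\le C$ with $C$ independent of $\eps$. Theorem~\ref{th:pharm} gives \eqref{eq:holder}.

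Use \eqref{eq:key} with $\zeta^\pm=0$, and with $u'=\sigma\hat w^\pm$ on $H^\pm$ and $u'=\tilde u$ elsewhere. The map $\hat w^\pm$ takes values in the closed convex hull of its boundary values, so $|\hat w^\pm-w^\pm|\le CT$. The fidelity term therefore changes by at most $CTr\sigma=o(\omega^2)$, and
\[
\int_{Q_s\cap\{u\ne\tilde u\}}e(u)\di x+\kappa\sum_\pm\int_{H^\pm}\big(|\nabla w^\pm|^p-|\nabla\hat w^\pm|^p\big)\di x\le C\eps\omega^2 .
\]
All the integrals on the left are nonnegative. Now \eqref{eq:V} follows from the Euler--Lagrange equation of $\hat w^\pm$ and the inequality
\[
|A|^p-|B|^p-p|B|^{p-2}B\cdot(A-B)\ge c_p(|A|+|B|)^{p-2}|A-B|^2 .
\]
Where $|\nabla w^\pm|\ge2|\nabla\hat w^\pm|$, the integrand in \eqref{eq:V} is at least $|\nabla w^\pm|^p/C$. This bounds the part of the integral in \eqref{eq:bulk} over $\{u=\tilde u\}$. The part over $\{u\ne\tilde u\}$ was bounded above.
\end{proof}

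\section{Absence of cracks}\label{sec:cracks}

In this section we prove Theorem~\ref{th:cracks}, and we suppose throughout that it fails.

\subsection{Choice of a point and of the two sides}
There is then a point of $\Cr(E,u)$, which we take as the origin with normal $e_d$, whose blow-ups $(E_r,u_r,u_{0,r})$ have the following properties as $r\to0$.
\begin{enumerate}[label=(\alph*)]
\item There are constants $u^+\ne u^-$ such that $u_r\to u^+\chi_{\{x_d>0\}}+u^-\chi_{\{x_d<0\}}$ in $L^1_{\rm loc}$. Moreover, $\HH^n\res J_{u_r}\rightharpoonup\HH^n\res\{x_d=0\}$.
\item $|D\chi_{E_r}|\rightharpoonup0$ and, after exchanging $E$ with its complement if necessary, $\chi_{E_r}\to1$ in $L^1_{\rm loc}$.
\item $e_0(u_r)\to0$ in $L^1_{\rm loc}$.
\item There is $g\in\R^m$ such that $\int_{B_1}\operatorname*{ess\,sup}_{|x_d|<1}|u_{0,r}(x',x_d)-g|\di x'\to0$.
\end{enumerate}
Indeed, (a)--(c) hold at $\HH^n$-almost every point of $\Cr(E,u)$, by rectifiability and the density theorems in \cite[Chapters 2 and 3]{AFP}. Property (d) holds at every point of continuity of $u_0$. If $u_0\in\BV$, then $|Du_0|$ vanishes on $\Cr(E,u)\setminus J_{u_0}$. At almost every point of this set, $u_0$ has an approximate limit $g$ and $|Du_{0,r}|(Q_1)\to0$. Then (d) follows by slicing in the vertical direction.

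The crack need not separate a neighbourhood of the origin, so we define its sides by the values of $u$. Let $\ell\colon\R^m\to\R$ be affine with $\ell(u^\pm)=\pm1$. In the original variables, and for $|t|<\frac12$, put
\[
Z:=E\cap\{|\ell(u)|<\tfrac12\},\qquad U^+:=E\cap\{\ell(u)>t\},\qquad U^-:=E\setminus U^+ .
\]
For almost every $t$ this defines a configuration $(U^+,U^-,u)$. Its set of holes $Y^t$ is contained in $E^{(1)}\cap\partial^*\{\ell(u)>t\}\setminus J_u$. By the coarea formula,
\[
\int_{-1/2}^{1/2}\HH^n(Y^t\cap Q_r)\di t\le|\nabla\ell|\,I(r),\qquad I(r):=\int_{Z\cap Q_r}|\nabla u|\di x .
\]
Put $\vartheta:=(p-1)/(2p)$. The sum over large $k$ of $2^{-k\vartheta}\HH^n(Y^t\cap Q_{2^{-k}})/I(2^{-k})$, with $0/0:=0$, is integrable in $t$. We fix one $t$ for which it is finite. Then $\HH^n(Y^t\cap Q_r)$ is bounded by a constant times $r^{-\vartheta}I(2r)$ for all small $r$.

Denote by $\CC_r=(U_r^+,U_r^-,u_r)$, $Y_r$ and $Z_r$ the blow-ups of these objects. Since $|\nabla u_r|=r^{2\vartheta}e_0(u_r)^{1/p}$, for each $R>0$ there is $C_R$ such that
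\begin{equation}\label{eq:holes}
\HH^n(Y_r\cap Q_R)\le C_R\,r^{\vartheta}\int_{Z_r\cap Q_{2R}}e_0(u_r)^{1/p}\di x\qquad\text{for all small }r.
\end{equation}

We use the excess with $\theta=1$. By (a) and (b), $U_r^\pm\to\{\pm x_d>0\}$ and $\chi_{Z_r}\to0$ in $L^1_{\rm loc}$. By \eqref{eq:identity}, the excess with respect to $q=0$ is
\[
\A_0(\CC_r;\cdot)=\Su(E_r,u_r;\cdot)+2\HH^n\res Y_r-D_d\big(\chi_{U_r^+}-\chi_{U_r^-}\big).
\]
Both $\Su(E_r,u_r;\cdot)$ and $D_d(\chi_{U_r^+}-\chi_{U_r^-})$ converge to $2\HH^n\res\{x_d=0\}$. The middle term tends to zero by \eqref{eq:holes} and (c). Hence
\begin{equation}\label{eq:start}
\A_0(\CC_r;Q_1)\to0\qquad\text{as }r\to0 .
\end{equation}

\subsection{Improvement of flatness}

\begin{definition}
The scale $r$ is \emph{$\omega$-flat} if $r\le\omega$ and there is a solution $q$ of the minimal surface equation in $B_1$, with $|\nabla q|\le1$, such that
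\[
\A_q(\CC_r;Q_1)\le\omega^2,\qquad\int_{Q_1}(e_0(u_r)-\omega)_+\di x\le\omega^2,\qquad|Z_r\cap Q_1|\le\omega^2 .
\]
\end{definition}

\begin{proposition}\label{prop:improve}
There are $\tau\in(0,\frac18]$ and $\omega_0>0$ such that, if $r$ is $\omega$-flat and $\omega\le\omega_0$, then $\tau r$ is $\frac12\tau\omega$-flat.
\end{proposition}

\begin{proof}
We fix $\tau$ in Step 3, in terms of $d,m,p,M$ only. Consider any sequence of $\omega$-flat scales $r$ with $\omega\to0$, and drop the subscript $r$. It suffices to prove that, along a subsequence,
\begin{equation}\label{eq:goal}
r=o(\omega),\qquad\A_{q'}(\CC;Q_\tau)+\int_{Q_\tau}\big(e_0(u)-\tfrac12\omega\big)_+\di x+|Z\cap Q_\tau|=o(\omega^2),
\end{equation}
for some solutions $q'$ of the minimal surface equation in $B_\tau$ with $|\nabla q'|\le1$. Indeed, on passing to the scale $\tau r$, areas and volumes are multiplied by fixed powers of $\tau$, and the density $e_0$ is multiplied by $\tau$.

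\emph{Step 1: case (D) of Assumption~\ref{ass:seq} holds with $h=0$.} By interior estimates, the gradients $\nabla q$ are precompact in $C^\infty_{\rm loc}(B_1)$. By \eqref{eq:start},
\[
\int_{Q_1\cap\partial^*U^+}|N(\nabla q)-e_d|^2\di\HH^n\le4\A_q(\CC;Q_1)+4\A_0(\CC;Q_1)\to0 .
\]
As $U^+\to\{x_d>0\}$, this forces $\nabla q\to0$. Next, $e_0(u)^{1/p}\le2+(e_0(u)-\omega)_+$. So \eqref{eq:holes} gives $\HH^n(Y\cap Q_{1/2})\le3C_{1/2}\,r^\vartheta\omega^2=o(\omega^2)$. The other requirements follow from (a), (b) and the definition of flatness.

We now use the objects of Section~\ref{sec:lin}, with $\kappa=a=\omega$. We may assume that $r/\omega\to\lambda\in[0,1]$. By \eqref{eq:trunc}, $w^\pm=z$ on $D^\pm$ outside a set whose volume tends to zero. This has two consequences. First, by (a), $\sigma w^\pm\to u^\pm$ uniformly on $Q_{1/2}$. Second, fix one value of $\eps$ and a subsequence along which $w^\pm-b^\pm$ converges uniformly to a Lipschitz map $w_\infty^\pm$, for suitable constants $b^\pm=b_j^\pm$. Then $z-b^\pm\to w^\pm_\infty$ in measure on $Q_{1/2}\cap\{\pm x_d>0\}$. For every other value of $\eps$, the maps $w^\pm-b^\pm$ are again equi-Lipschitz, so they converge uniformly to the same limit on $Q_{1/2}\cap\{\pm x_d\ge0\}$. Let $\bar w^\pm(x'):=w_\infty^\pm(x',0)$.

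\emph{Step 2: opening the crack.} Put $c:=(u^++u^-)/2$ and $k^\pm:=|u^\pm-g|^p-|c-g|^p$. By strict convexity,
\begin{equation}\label{eq:convex}
k^++k^->0 .
\end{equation}
Let $0\le\zeta\in C_c^\infty(B_s)$, and let $\mathcal{L}:=\{\psi<x_d<\psi+\omega\zeta\}$ be the corresponding lens. We use \eqref{eq:key} with $\zeta^+=\zeta$ and $\zeta^-=0$, and with $u'=c$ on $\mathcal L$ and $u'=\tilde u$ elsewhere. Then
\begin{equation}\label{eq:lens}
\frac1{\omega^2}\int_{Q_s}\big(e(\tilde u)-e(u')\big)\di x=\frac1\omega\int_{\mathcal L}|\nabla w^+|^p\di x+\frac r{\omega^2}\int_{\mathcal L}\big(|\sigma w^+-u_0|^p-|c-u_0|^p\big)\di x .
\end{equation}
The vertical slices of $\mathcal L$ have length $\omega\zeta$. By (d) and the uniform convergence of $\sigma w^+$, the last term converges to $\lambda k^+\int\zeta\di x'$.

For the first term on the right, put $\Psi(x',t):=w^+(x',q(x')+\omega t)-b^+$. These maps are equi-Lipschitz and converge locally uniformly to $\bar w^+(x')$. At corresponding points, $|\nabla_{x'}\Psi|\le(1+|\nabla q|)|\nabla w^+|$. For fixed $R$ and large $j$, the lens contains the image of the fixed set $\{(x',t)\colon|f|<R,\ f<t<f+\zeta\}$. Using weak lower semicontinuity on this set and letting $R\to\infty$, we find
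\[
\liminf\frac1\omega\int_{\mathcal L}|\nabla w^+|^p\di x\ge\int\zeta|\nabla\bar w^+|^p\di x' .
\]

The left side of \eqref{eq:key} is nonnegative. Insert \eqref{eq:lens}, let $j\to\infty$, and then let $\eps\to0$. Replacing $\zeta$ by small multiples of itself removes the quadratic term. This gives the first of the inequalities
\begin{align*}
\int\nabla f\cdot\nabla\zeta\di x'&\ge\int\zeta\big(|\nabla\bar w^+|^p+\lambda k^+\big)\di x',\\
-\int\nabla f\cdot\nabla\zeta\di x'&\ge\int\zeta\big(|\nabla\bar w^-|^p+\lambda k^-\big)\di x'.
\end{align*}
The second follows in the same way from the lens below the graph, with $\zeta^+=0$ and $\zeta^-=-\zeta$. Adding them and using \eqref{eq:convex}, we conclude that
\[
\lambda=0,\qquad\nabla\bar w^\pm=0\ \text{ in }B_s .
\]
The two inequalities now say that $f$ is harmonic in $B_s$.

\emph{Step 3: the Dirichlet energy.} Since $r=o(\omega)$ and $\sigma\le\omega$, Lemma~\ref{lem:bulk} applies. As $a=\omega\to0$, \eqref{eq:V} shows that $\nabla\hat w^\pm-\nabla w^\pm\to0$ in measure. By \eqref{eq:holder}, $\nabla w^\pm_\infty$ is H\"older continuous on $Q_{1/8}\cap\{\pm x_d\ge0\}$ and is the limit of the equicontinuous fields $\nabla\hat w^\pm$. On $\{x_d=0\}$, its normal component vanishes by the boundary condition in Theorem~\ref{th:pharm}, and its tangential components vanish by Step 2. Hence $\limsup L_\tau\le C\tau^\alpha$, with $C$ independent of $\eps$. Fix $\tau\le\frac18$ with $(2C\tau^\alpha)^p<\frac12$. Since $\eps$ is arbitrary, \eqref{eq:bulk} gives
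\[
\int_{Q_\tau}\big(e_0(u)-\tfrac12\omega\big)_+\di x=o(\omega^2).
\]

\emph{Step 4: the excess.} By the implicit function theorem, the Dirichlet problem for the minimal surface equation in $B_{1/4}$ has a $C^1$ solution operator near $0$ in $C^{2,1/2}$. Its derivative at $0$ is harmonic extension. Let $q'$ be the solution with boundary values $q+\omega f$. Since $q\to0$ smoothly, $q$ is itself a solution, and $f$ is harmonic, we get $(q'-q)/\omega\to f$ in $C^2(\overline{B_{1/4}})$. Lemma~\ref{lem:excess} with $F=\nabla f$ gives $\A_{q'}(\CC;Q_\tau)=o(\omega^2)$.

\emph{Step 5: the intermediate values.} We have $Z\subset U^+\cup U^-$. By \eqref{eq:graphs} and \eqref{eq:trunc}, outside a set of volume $o(\omega^2)$ each point of $Z\cap Q_{1/2}$ lies in one of the sets $D^\pm$ and satisfies $u=\sigma w^\pm+\sigma y^\pm$. Since $\ell(\sigma w^\pm)\to\pm1$ uniformly, at such a point $\sigma|y^\pm|\ge(4|\nabla\ell|)^{-1}$ for large $j$. By \eqref{eq:trunc},
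\[
\int_{D^\pm}|\sigma y^\pm|^p\di x\le\sigma^p\omega\le\omega^{p+1}=o(\omega^2).
\]
Chebyshev's inequality gives $|Z\cap Q_{1/2}|=o(\omega^2)$. This completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cracks}]
By \eqref{eq:start}, (c) and $|Z_r\cap Q_1|\to0$, every small scale $r$ is $\omega_0$-flat. By Proposition~\ref{prop:improve}, the scale $\tau^kr$ is then $(\tau/2)^k\omega_0$-flat for every $k$. In particular $\tau^kr\le(\tau/2)^k\omega_0$, that is, $r\le2^{-k}\omega_0$ for every $k$. This is a contradiction.
\end{proof}

\section{Existence, regularity and convergence of minimizers}\label{sec:reg}

\subsection{Regularity away from cracks}
Let $u_0$ be bounded, and let $(E,u)$ minimize $\F$, still with $\mu=\nu=1$. For $\BB=\BB_{2r}(x)\subset\Omega$ put
\[
\Theta(x,r):=r+r^{-n}\Big(P(E;\BB)-|D\chi_E(\BB)|+2\HH^n(\BB\cap\Cr(E,u))+\int_\BB|\nabla u|^p\di x\Big).
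\]
Note that $P(E;\BB)-|D\chi_E(\BB)|$ is the minimum over unit vectors $\xi$ of $\int_{\BB\cap\partial^*E}(1-N_E\cdot\xi)\di\HH^n$. In particular, the bracket is monotone in $\BB$.

\begin{lemma}[Decay]\label{lem:decay}
There are $\tau_0,\Theta_0\in(0,1)$ such that $\Theta(x,r)\le\Theta_0$ implies $\Theta(x,\tau_0r)\le\tau_0^{1/2}\Theta(x,r)$.
\end{lemma}

\begin{proof}
Let $\tau\le\frac1{32}$, and take any sequence of pairs $(x,r)$ with $\omega^2:=\Theta(x,r)\to0$. We show that $\Theta(x,\tau r/2)\le C\tau\omega^2$ along a subsequence, with $C=C(d,m,p,M)$. The lemma then follows by contradiction, with $\tau_0=\tau/2$ and $\tau$ so small that $C\tau\le(\tau/2)^{1/2}$.

Blow up at $(x,r)$, turning the optimal vector $\xi$ to $e_d$. Lemma~\ref{lem:graph}, applied to $E\cap Q_{1/2}$, gives functions $\phi$ with $\int|\nabla\phi|^2\di x'\le C\omega^2$. Along a subsequence they converge uniformly to a constant $h\in[-\frac12,\frac12]$.

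\emph{Case $|h|\le\frac1{16}$.} Case (S) of Assumption~\ref{ass:seq} holds with constant $q$. Use \eqref{eq:key} with $\zeta^\pm=\zeta\in C_c^\infty(B_s)$, and with $u'=\sigma w^\pm$ above and below the graph of $\psi+\omega\zeta$. The bulk energy changes by $O(\kappa\omega)=o(\omega^2)$. Hence $\int(\nabla f\cdot\nabla\zeta+\frac12|\nabla\zeta|^2)\di x'\ge0$ for all $\zeta$, and $f$ is harmonic in $B_s$. Lemma~\ref{lem:excess} with $q'(x'):=\omega\nabla f(0)\cdot x'$ gives
\[
\limsup\omega^{-2}\A_{q'}(\CC;Q_\tau)\le\int_{B_\tau}|\nabla f-\nabla f(0)|^2\di x'\le C\tau^{n+2}.
\]
Since $r\sigma\le\omega^4$, Lemma~\ref{lem:bulk} applies. From \eqref{eq:holder} and \eqref{eq:bulk} we get
\begin{equation}\label{eq:Ddecay}
\limsup\omega^{-2}\int_{Q_\tau}e_0(u)\di x\le C\tau^d .
\end{equation}
These two bounds and $r\le\omega^2$ prove the claim.

\emph{Case $|h|>\frac1{16}$.} The graph eventually misses $Q:=Q_{1/16}$. Exchanging $E$ with its complement if necessary, we have $|Q\setminus E|=o(\omega^2)$ and $\HH^n(J_u\cap Q)\le C\omega^2$. We repeat the construction of Section~\ref{sec:lin} without graphs, with $\kappa=\omega^2$. Choose $s\in(\frac1{20},\frac1{16})$ and $\delta$, with $s+4\delta<\frac1{16}$, so that \eqref{eq:shell} holds for $\gamma:=\HH^n\res J_u+e_0(u)\di x$. Let $w$ and $y$ be given by Lemma~\ref{lem:trunc} for $z=u/\sigma$ on $Q$, and let $\hat w$ be the $p$-harmonic replacement of $w$ in $Q_s$.

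Compare $(E,u)$ with $(E\cup Q_\rho,u')$, where $u'=\sigma\hat w$ in $Q_s$, $u'=\sigma(w+(1-\eta_3)y)$ in $Q_\rho\setminus Q_s$, and $u'=u$ elsewhere. Here $\eta_3$ and $\rho$ are chosen as in the proof of Lemma~\ref{lem:comp}. The estimates in that proof and in the proof of Lemma~\ref{lem:bulk} give
\[
\Su(E,u;Q_s)+\int_{Q_s\cap\{u\ne\sigma w\}}e(u)\di x+\kappa\int_{Q_s}\big(|\nabla w|^p-|\nabla\hat w|^p\big)\di x\le C\eps\omega^2 .
\]
Thus $\Su(E,u;Q_s)=o(\omega^2)$. The interior estimate $|\nabla\hat w|\le C$ on $Q_{1/32}$ gives \eqref{eq:Ddecay} as before, and the claim follows.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:cracks}, every minimizer of $\F$ is a segmentation. By \eqref{eq:infima}, $\E^{PS}$ therefore attains its minimum, and its minimizers are exactly those of $\F$. Let $(E,u)$ be one of them, and let $K$ be the support of $D\chi_E$ in $\Omega$.

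Let $O$ be the set of $x\in\Omega$ such that $\Theta(x,r)\le2^{-n}\Theta_0$ for some $r$. By the density theorems, $\Theta(x,r)\to0$ as $r\to0$ for $\HH^n$-almost every $x\in\Omega$, both on and off $\partial^*E$. So $\HH^n(\Omega\setminus O)=0$.

For $x$ and $r$ as in the definition of $O$, every $y\in\BB_r(x)$ satisfies $\Theta(y,r/2)\le\Theta_0$. Iterating Lemma~\ref{lem:decay} gives $\Theta(y,\rho)\le C_x\rho^{1/2}$ for all $\rho\le r/2$. In particular $O$ is open. Moreover, if $\BB=\BB_{2\rho}(y)$ and $E'\triangle E\Subset\BB$, then
\[
P(E;\BB)\le|D\chi_E(\BB)|+C_x\rho^{n+1/2}=|D\chi_{E'}(\BB)|+C_x\rho^{n+1/2}\le P(E';\BB)+C_x\rho^{n+1/2}.
\]
By Tamanini's theorem \cite{Tam} on sets with this property, $O\cap\partial^*E$ is a $C^{1,1/4}$ hypersurface, it is relatively open in $K$, and $\HH^n(O\cap K\setminus\partial^*E)=0$. This proves (iii) and the identity $\HH^n(K)=P(E;\Omega)$.

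On $\Omega\setminus K$ the function $\chi_E$ is locally constant almost everywhere. Let $E_1$ and $E_2$ be the open sets on which it equals $1$ and $0$. Since $|K|=0$, every ball centred on $K$ meets both sets, which gives (i). In $\Omega\setminus K$ the map $u$ has no jumps, so it is of class $W^{1,p}$ there. It solves the $p$-Laplace system with a bounded right-hand side, and is therefore $C^1$ \cite{Tol}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
By Theorem~\ref{th:liminf} and \eqref{eq:infima}, a subsequence converges to a minimizer $(E,u)$ of $\F$, and the energies converge to $\F(E,u)$. By Theorem~\ref{th:cracks}, $(E,u)$ is a segmentation, so it minimizes $\E^{PS}$. The bulk and surface terms satisfy the liminf inequality separately and their sum converges. Hence each of them converges, and $\E^{GL}_{\eps_j}(v_j)\to c_W\Su(E,u;\Omega)=c_WP(E;\Omega)$.
\end{proof}

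\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Put $E:=A_1\triangle\cdots\triangle A_k$. Up to a null set, $\partial^*E$ consists of the points that lie in an odd number of the sets $\partial^*A_i$. Almost every point of $\Cr(E,u)$ therefore lies in at least two of them, so the energy of $(A_1,\dots,A_k,u)$ is at least $\F(E,u)\ge\min\E^{PS}$. Equality is achieved by a minimizer of $\E^{PS}$ together with $A_2=\dots=A_k=\emptyset$. For any minimizer, $(E,u)$ thus minimizes $\F$, and Theorem~\ref{th:cracks} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take the open equilateral triangle with incircle $\{|x|=2\}$, and let $\Omega$ be this triangle with the disc $\{|x|\le1\}$ removed. The three radial segments from the unit circle to the points of tangency have length $1$. They cut $\Omega$ into pieces $\Omega_1,\Omega_2,\Omega_3$. Let $u_0:=i\Lambda$ on $\Omega_i$, where
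\[
\Lambda^p\min_{w\in W^{1,p}(-1,1)}\int_{-1}^1\big(|w-\chi_{(0,1)}|^p+\mu|w'|^p\big)\di t>4\nu .
\]
Note that $\F(\Omega_1,u_0)=4\nu$.

Let $(E,u)\in\X$. For $1<\rho<2$, let $k(\rho)$ be the number of points of $\partial^*E$ on the circle $\{|x|=\rho\}$, plus twice the number of points of $\Cr(E,u)$ on it. For almost every $\rho$ this number is even. If $k(\rho)\le2$, the restriction of $u$ to the circle has at most two jumps. Consider the three disjoint arcs of length $2$ centred at the cuts. One of them then contains no jump, and the bulk energy on it exceeds $4\nu$. In all cases, $\nu k(\rho)$ plus the bulk energy on the circle is at least $4\nu$. By the coarea formula, $\F(E,u)\ge4\nu$.

Suppose that equality holds. Then the bulk energy vanishes, so $u=u_0$. Moreover, $D\chi_E$ is concentrated on the open annulus $\{1<|x|<2\}$, and its direction is tangent to the circles. Hence $\chi_E$ is constant along rays, and constant on each of the three corners $\Omega_i\cap\{|x|>2\}$. It is therefore constant on each $\Omega_i$. Two of the three pieces belong to the same region, and the segment between them is a crack. So no minimizer of $\F$ is a segmentation, and by \eqref{eq:infima} the infimum of $\E^{PS}$ is not attained.
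\end{proof}

\appendix

\section{Proofs of the Approximation Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $S$ be the set whose measure defines $\beta$, let $\pi(x):=x'$, and put $\lambda:=\pi_\#(\HH^n\res S)$. Almost every vertical line meets $Q_{1/2}\cap\partial^*U$ in finitely many points. Going upwards, these are alternately entry and exit points of $U$, and all exit points belong to $S$. So the number of points outside $S$ exceeds the number of points in $S$ by at most one. Outside $S$ we have $N_U\cdot e_d\ge\frac12$, and the area formula gives
\begin{equation}\label{eq:push}
\pi_\#\big(\HH^n\res(Q_{1/2}\cap\partial^*U)\big)\le2\di x'+3\lambda .
\end{equation}
Let $F(x')$ be $\frac12$ minus the length of the slice of $U$ over $x'$. Then $|DF|$ is bounded by the same measure.

Let $G$ consist of the Lebesgue points of $F$ at which the maximal function of $\lambda$ is at most $1$, and whose vertical line is of the kind just described and misses $S$. Then $|B_{1/2}\setminus G|\le C\beta$. The maximal function of $|DF|$ is bounded on $G$, so $F|_G$ is $C$-Lipschitz. Extend it to $\phi\colon B_{1/2}\to[-\frac12,\frac12]$.

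A line over $G$ has no exit points, which gives (i). Property (ii) follows from \eqref{eq:push}. Consequently, $U\triangle\{x_d>\phi\}$ has both volume and perimeter at most $C\beta$ in $Q_{1/2}$. For small $\beta_0$, the relative isoperimetric inequality gives (iii).
\end{proof}

We recall the Poincar\'e inequality of \cite{DCL}; see also \cite[Theorem 4.14]{AFP}. Let $z$ be a scalar $\SBV$ function on a ball of radius $\rho$, with median $\mathrm{med}(z)$ and with $\HH^n(J_z)\le c(d)\rho^n$. Then $z$ has a truncation $\bar z$, at levels on either side of the median, such that
\begin{equation}\label{eq:poincare}
|\{\bar z\ne z\}|\le C\,\HH^n(J_z)^{d/n},\qquad\|\bar z-\mathrm{med}(z)\|_{L^{dl/(d-l)}}\le C_l\|\nabla z\|_{L^l}\quad(1\le l<d).
\end{equation}
The statement transfers to bi-Lipschitz images of balls. We apply it to each component of a vector-valued map.

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
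After a change of variables, $D$ is the unit ball, and $\int_{\{|\nabla z|>t_0/2\}}|\nabla z|^p\di x\le Ca$ for a constant $t_0\geq1$. Let $\mathcal M$ be the maximal function of $|\nabla z|\chi_D$. The weak type estimate
\[
|\{\mathcal M>t\}|\le\frac Ct\int_{\{|\nabla z|>t/2\}}|\nabla z|\di x
\]
and $p>1$ give $\int_{t_0}^\infty t^{p-1}|\{\mathcal M>t\}|\di t\le Ca$. For every $t_1>t_0$ there is thus $t\in[t_0,t_1]$ with
\[
t^p|\{\mathcal M>t\}|\le\frac{Ca}{\log(t_1/t_0)} .
\]
Let $A$ be the set of $x\in D$ such that $\HH^n(J_z\cap\BB_\rho(x))>c\rho^n$ for some $\rho$, where $c>0$ is a small constant. Vitali's covering lemma and the inequality $\sum\rho_i^d\le(\sum\rho_i^n)^{d/n}$ give $|A|\le C\HH^n(J_z)^{d/n}$.

Let $x\in D$ be a Lebesgue point of $z$ outside $A\cup\{\mathcal M>t\}$, and let $\rho\le2$. Apply \eqref{eq:poincare} with $l=1$ on $D\cap\BB_\rho(x)$. It shows that $z$ lies within $Ct\rho$ of a constant $z_{x,\rho}$ on all but a small fixed fraction of this set. Comparing overlapping sets gives $|z_{x,\rho}-z_{x,\rho/2}|\le Ct\rho$, and hence $|z(x)-z_{x,\rho}|\le Ct\rho$. If $\tilde x$ is another such point and $\rho=|x-\tilde x|$, the same comparison gives $|z_{x,\rho}-z_{\tilde x,\rho}|\le Ct\rho$. So $z$ is $Ct$-Lipschitz on the set of these points. Let $w$ be a $Ct$-Lipschitz extension. Then
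\[
\int_{D\cap\{w\ne z\}}(1+|\nabla w|^p)\di x\le Ct^p\big(|\{\mathcal M>t\}|+|A|\big)\le\eps'a,\qquad\eps':=\frac C{\log(t_1/t_0)}+Ct_1^p\delta_0 .
\]
We can make $\eps'$ as small as we wish by choosing first $t_1$ and then $\delta_0$.

The map $z-w$ vanishes outside a set of volume $\eps'a$. So its components have median zero, and $\int_D|\nabla(z-w)|^p\di x\le Ca$. Let $y$ be its componentwise truncation from \eqref{eq:poincare}. The pointwise bounds on $y$, the inclusion $J_y\subset J_z$ and the estimate for $|\{z\ne w+y\}|$ are immediate. Take $l:=\max\{1,dp/(d+p)\}$, so that $l<\min\{p,d\}$ and $dl/(d-l)\ge p$. By \eqref{eq:poincare} and H\"older's inequality,
\[
\int_D|y|^p\di x\le C\|\nabla(z-w)\|_{L^l}^p\le C(\eps')^{p/l-1}a .
\]
The lemma follows for $\eps'$ small enough.
\end{proof}

\end{document}
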